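# Groundedness for choice programs: can checking be cheap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyninck [2024] defines four operators for choice programs. One leaves some monotone programs without an answer set, one accepts self-supporting answer sets, and the other two search exponentially many interpretations. We show that this trade-off is unavoidable. Unless NP = RP, no semantics with polynomial-time answer set checking is antecedent grounded, gives every monotone program an answer set, and keeps an answer set when some of its atoms are added as facts. One `#sum` aggregate suffices for this, provided a tuple may be listed with several conditions. We also prove unconditional bounds for black-box choice atoms with domain size $d$. The best semantics with these three properties needs between $(4/3)^{d/2}$ and $(5/4)^d$ evaluations, up to polynomial factors.

## 1 Introduction

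When a choice atom occurs in a recursive rule, a semantics has to decide what counts as circular support. Heyninck [2024] compares four answers to this question, given by the operators GZ, LPST, MR and $\mathcal U$. He ranks them by three notions of decreasing strength, called d-, s- and a-groundedness.

Both ends of the ranking are cheap, and both have a defect. GZ gives no answer set to $\{b\leftarrow 1\{a,b\};\ a\leftarrow\}$, although this program is monotone. The operator $\mathcal U$ accepts $\{p\}$ for $\{p\leftarrow p\}$. LPST and MR avoid both defects, but quantify over exponentially many interpretations.

The framework seems to leave room for a fifth operator that is cheap and has neither defect. A-groundedness demands very little, and Heyninck's semi-approximators need not be monotonic in the information order. We show that, unless NP = RP, no way of selecting applicable rules achieves this.

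Our contributions are: (1) three postulates which, unless NP = RP, no semantics with polynomial-time checking satisfies, whether or not it comes from an operator; (2) tractable semantics for any two of the postulates, and for all three on flat sums; (3) a proof, under the randomized Gap-ETH, that the defect of GZ can be repaired in polynomial time for domains of logarithmic size and no further; and (4) unconditional exponential bounds for black-box choice atoms, including an operator that needs exponentially fewer evaluations than LPST and MR.

**Outline of the Paper**: Section 2 recalls the background and Section 3 introduces the postulates. Section 4 contains the main lower bound, and Section 5 studies its limits. Sections 6 and 7 discuss related work and conclude. Proofs are in the appendix.

**Relation with Previous Work**: The complexity of checking is known for the established aggregate semantics individually [Alviano et al., 2023]. Our lower bound holds for every semantics that satisfies the postulates.

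## 2 Background and Preliminaries

### 2.1 Choice Rules and Programs

A *choice atom* $C$ consists of a set of atoms $\mathsf{dom}(C)$ and a family $\mathsf{sat}(C)$ of its subsets. A set $z$ *satisfies* $C$ if $z\cap\mathsf{dom}(C)\in\mathsf{sat}(C)$. We call $C$ *monotone* if supersets of satisfying sets satisfy it.

A *program* is a finite set of rules $p\leftarrow B$, where $p$ is an atom and the body $B$ is a finite list of choice atoms with finite domains. These are the aggregate programs of Heyninck [2024]. They are choice programs, so lower bounds for them apply to choice programs in general.

We write $T_{\mathcal P}(z)$ for the set of heads of rules whose body $z$ satisfies. Thus $\mathit{IC}_{\mathcal P}(z)=\{T_{\mathcal P}(z)\}$, and $z$ is a *model* if $T_{\mathcal P}(z)\subseteq z$. A program is *monotone* if all its choice atoms are. It then has a least model, which is the least fixpoint of $T_{\mathcal P}$. We write $|\mathcal P|$ for the size of $\mathcal P$ and $d$ for its largest domain size.

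A *sum atom* is given by integers $w_1,\dots,w_n,k$, non-empty sets of atoms $W_1,\dots,W_n$, and a comparison $\odot\in\{<,\le,=,\ne,\ge,>\}$. Its domain is $\bigcup_i W_i$, and $z$ satisfies it if
$$\sum_{i:\ z\cap W_i\neq\emptyset} w_i\ \odot\ k .$$
This is the ground `#sum` aggregate of ASP-Core-2 [Calimeri et al., 2020] with an element $w_i,i:p$ for each $p\in W_i$. A tuple counts once, however many of its conditions hold.

The *width* of a sum atom is $\max_i|W_i|$, and it is *flat* if every $W_i$ is a singleton. Literals and constructs such as $\{p,q\}\ne1$ are flat. A *sum program* has only sum atoms in its bodies.

### 2.2 Operators and Groundedness

The lower bounds of GZ, LPST and MR select some rules and derive their heads. We call this pattern a selection relation. It is the lower-monotone ternary satisfaction relation of Vanbesien et al. [2022].

**Definition 1.** A *selection relation* $\rhd$ relates pairs $(x,y)$ with $x\subseteq y$ to bodies, such that:

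1. $(y,y)\rhd B$ iff $y$ satisfies $B$;
2. $(x,y)\rhd B$ and $x\subseteq x'\subseteq y$ imply $(x',y)\rhd B$.

Its lower bound operator is $\mathcal O_l(x,y)=\{T^\rhd_{\mathcal P}(x,y)\}$, where $T^\rhd_{\mathcal P}(x,y)=\{p\mid p\leftarrow B\in\mathcal P,\ (x,y)\rhd B\}$.

Condition 2 gives the monotonicity that Heyninck requires of the lower bound of a semi-approximator. His three relations hold of $(x,y)$ and $B$ in these cases:

- GZ [Gelfond and Zhang, 2014]: $x\cap\mathsf{dom}(C)=y\cap\mathsf{dom}(C)\in\mathsf{sat}(C)$ for all $C$ in $B$.
- LPST [Liu et al., 2010]: every $z$ in the interval $[x,y]$ satisfies $B$.
- MR [Marek and Remmel, 2004]: $y$ satisfies $B$, and so does some $z\subseteq x$.

The fourth operator $\mathcal U$ has $\mathcal O_l(x,y)=\{T_{\mathcal P}(z)\mid z\in[x,y]\}$.

We take the *answer sets* of an operator to be the sets reproduced by its constructive lower bound. That is, $y$ is an answer set if $y\in\mathcal O_l(y,y)$ and there is a sequence $\emptyset=x_0\subseteq\dots\subseteq x_n=y$ with $x_{i+1}\in\mathcal O_l(x_i,y)$.

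We need only the weakest of the three groundedness notions.

**Definition 2** [Heyninck, 2024]**.** A set $y$ is *a-grounded* (antecedent grounded) for $\mathcal P$ if there is a map $\kappa:y\to\mathbb N$ with the following property. Every $p\in y$ has a rule $p\leftarrow B$ in which each choice atom is satisfied by some subset of $\{q\in y\mid\kappa(q)<\kappa(p)\}$.

### 2.3 Complexity

A 3-CNF with $m$ clauses is *$\delta$-far* if every assignment satisfies at most $(1-\delta)m$ clauses. We use three known results.

- For some $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable from $\delta$-far formulas [Arora et al., 1998].
- If NP ⊆ BPP, then NP = RP [Ko, 1982].
- If coNP ⊆ AM, then the polynomial hierarchy collapses [Boppana et al., 1987].

The *randomized Gap-ETH* is the hypothesis that, for some $\delta\in(0,1)$ and $c_0>0$, no bounded-error randomized algorithm makes this distinction in time $O(2^{c_0m})$ [Dinur, 2016; Manurangsi and Raghavendra, 2017].

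## 3 Three Postulates

A *semantics* $\mathcal S$ assigns to each program in its scope a set $\mathcal S(\mathcal P)$ of models, called answer sets. For sum programs it may depend on how the atoms are written. *Checking* is the problem of deciding $y\in\mathcal S(\mathcal P)$, given $\mathcal P$ and $y$.

**Definition 3.** We consider the following postulates.

- **Groundedness**: every answer set is a-grounded.
- **Existence**: every monotone program has an answer set.
- **Persistence**: if $y\in\mathcal S(\mathcal P)$ and $z\subseteq y$, then $y\in\mathcal S(\mathcal P\cup\{p\leftarrow\ \mid p\in z\})$.

The first two postulates exclude the defects described in the introduction. The third holds automatically for operators that select rules.

**Proposition 1.** *Let $\rhd$ be a selection relation.*

1. *Its semantics satisfies Persistence, and can be checked in polynomial time given an oracle for $\rhd$.*
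2. *It satisfies Groundedness if $(x,y)\rhd B$ implies that each choice atom of $B$ is satisfied by a subset of $x$.*
3. *The least model of a monotone program $\mathcal P$ is an answer set if $(x,y)\rhd B$ holds whenever $x\subseteq y$ and $x$ satisfies a body $B$ of $\mathcal P$.*

Hence LPST and MR satisfy all three postulates. Any two of them are compatible with cheap checking.

**Example 1.** GZ satisfies Groundedness and Persistence by Proposition 1, and its relation is easy to test. For $\{b\leftarrow1\{a,b\};\ a\leftarrow\}$ the only candidate is $\{a,b\}$, but its construction stops at $\{a\}$. So Existence fails.

**Example 2.** The answer sets of $\mathcal U$ are the fixpoints $y$ of $T_{\mathcal P}$, since the sequence $\emptyset,y$ constructs each of them. Existence and Persistence follow. Groundedness fails for $\{p\leftarrow p\}$.

**Example 3.** The *inflationary* semantics accepts a fixpoint $y$ of $T_{\mathcal P}$ if the following process reaches it. Start from $\emptyset$, and repeatedly add all heads whose bodies are satisfied by both the current set and $y$. This semantics satisfies Groundedness and Existence.

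Now take the rules $p\leftarrow$, $q\leftarrow B$ and $r\leftarrow B$, where $B$ is $p,\ \{p,q,r\}\ne2$. The set $\{p,q,r\}$ is accepted. After adding $q\leftarrow$, the process stops at $\{p,q\}$. So Persistence fails.

| Semantics | Groundedness | Existence | Persistence | Polynomial checking |
|---|:-:|:-:|:-:|:-:|
| $\mathcal U$ | × | ✓ | ✓ | ✓ |
| GZ | ✓ | × | ✓ | ✓ |
| Inflationary | ✓ | ✓ | × | ✓ |
| LPST, MR | ✓ | ✓ | ✓ | × (unless NP = RP) |

*Table 1: The postulates on sum programs. The last entry follows from Proposition 2.*

## 4 The Postulates Make Checking Hard

Our main result is that, unless NP = RP, Table 1 cannot be given a row without a cross.

**Proposition 2.** *Let $\mathcal S$ be any semantics for sum programs that satisfies Groundedness, Existence and Persistence.*

1. *If checking is in BPP, then NP = RP.*
2. *If checking is in NP ∩ coNP, then the polynomial hierarchy collapses.*
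3. *Under the randomized Gap-ETH, there is a constant $c>0$, independent of $\mathcal S$, such that checking is impossible in time $2^{cd}\,\mathrm{poly}(|\mathcal P|)$.*

*This holds already for programs consisting of facts, rules $p\leftarrow h$, and one rule $h\leftarrow C$, where $C$ is a sum atom of bounded width with comparison $\ge$.*

Item 2 matters for explanatory tools. Unless the hierarchy collapses, no such semantics offers short, efficiently verifiable reasons both for accepting and for rejecting a candidate.

For a choice atom $C$, a set $D\supseteq\mathsf{dom}(C)$, an atom $h\notin D$ and $z\subseteq D$, let
$$\mathcal P(C,z)=\{h\leftarrow C\}\cup\{p\leftarrow h\mid p\in D\}\cup\{p\leftarrow\ \mid p\in z\}.$$
We say that $\mathcal S$ *accepts* $z$ (for $C$) if $D\cup\{h\}\in\mathcal S(\mathcal P(C,z))$.

**Example 4.** Our hard instances have this form. They all arise from the following two rules, by adding facts and evaluating the data predicates `bound`, `link` and `item`.

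```
h    :- bound(K), #sum{ W,T : p(A), link(A,T,W) } >= K.
p(A) :- h, item(A).
```

**Lemma 1.** *Let $\mathcal S$ satisfy the three postulates. For every $C$, the accepted sets are closed under supersets within $D$. If $C$ is monotone, they are exactly the subsets of $D$ that satisfy $C$.*

For a non-monotone $C$, the lemma does not determine the answer on any particular set. Our reduction therefore compares the answers on two random sets.

**Lemma 2.** *Fix $\delta\in(0,1)$. A randomized polynomial-time procedure turns a 3-CNF $\varphi$ with $m$ clauses into a set $D$ of $O(m)$ atoms, a sum atom $C$ over $D$ of bounded width with comparison $\ge$, and polynomial-time samplers for two random sets $X,Y\subseteq D$. They have these properties.*

1. *If $\varphi$ is satisfiable then, for every output, the distributions of $X$ and $Y$ have a coupling in which $X\subseteq Y$.*
2. *If $\varphi$ is $\delta$-far then, with probability at least $1-2^{-m}$, the atom $C$ is monotone, every possible $X$ satisfies it, and no possible $Y$ does.*

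In the second case $\mathcal S$ must accept $X$ and reject $Y$. In the first case it must accept $Y$ at least as often as $X$.

Intuitively, $X$ and $Y$ encode two shares of an assignment, and $X\subseteq Y$ says that the shares combine to a solution. Each share alone is uniformly random, so it can be sampled without knowing a solution. The difficulty is to make $C$ monotone on all the other sets. For this we encode pieces of one share as points and pieces of the other as lines. A non-empty subset of a line either is a single point or determines the line, so it reveals a piece of one of the two shares.

By Propositions 1 and 2, unless NP = RP, no polynomial-time selection relation yields both Groundedness and Existence on sum programs.

**Remark 1.** A non-deterministic operator can satisfy all three postulates and still be cheap to *apply*. On total pairs let it equal $\mathit{IC}_{\mathcal P}$. For $x\subsetneq y$, let its only upper bound be the set of all atoms, and let
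$$\mathcal O_l(x,y)=\{\emptyset\}\cup\{x\cup\{p\}\mid p\leftarrow B\in\mathcal P,\ x\text{ and }y\text{ satisfy }B\}.$$
The trivial bounds make it monotonic on consistent pairs. It derives one atom at a time, in the spirit of chain answer sets [Alviano and Faber, 2019].

The order of derivation gives Groundedness. New facts only add options, which gives Persistence. Existence holds because a proper subset of the least model always violates a rule. Proposition 2 shows that the cost has moved into choosing the sequence.

## 5 How Far the Operators Can Be Improved

The lower bound needs tuples with several conditions.

**Proposition 3.** *On programs with only flat sum atoms, some polynomial-time selection relation satisfies all three postulates.*

Instead of restricting the atoms, one can ask for Existence only when domains are small. Say that $\mathcal S$ satisfies *$g$-Existence* if every monotone program with $d\le g(|\mathcal P|)$ has an answer set.

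**Proposition 4.** *Consider semantics for sum programs with Groundedness, Persistence and polynomial-time checking.*

1. *For every constant $c$, one of them satisfies $g$-Existence for $g(s)=c\log s$.*
2. *Under the randomized Gap-ETH, none satisfies $g$-Existence when $g(s)/\log s\to\infty$.*

Finally, suppose that each choice atom is given by its domain and an oracle for $\mathsf{sat}(C)$, and that we count only oracle calls. A deterministic check of LPST on $\mathcal P(C,\emptyset)$ may need $2^d$ calls. For MR on $\mathcal P(C,D\setminus\{p\})$ it may need $2^{d-1}$. The base of the exponential can be lowered considerably, though not to 1.

**Proposition 5.** *Consider semantics for programs with arbitrary choice atoms that satisfy the three postulates.*

1. *For each of them, bounded-error randomized checking needs $\Omega((4/3)^{d/2})$ oracle calls, for $d$ a multiple of 6.*
2. *One of them comes from a selection relation, accepts all LPST answer sets, and is checked deterministically with $(5/4)^d\,\mathrm{poly}(|\mathcal P|)$ oracle calls.*

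The best base thus lies between $1.154$ and $1.25$. Item 2 makes no claim about running time.

## 6 Related Work

Son and Pontelli [2007] showed that the test underlying LPST is coNP-complete for sums with $\ne$. Alviano et al. [2023] survey the complexity of the main aggregate semantics. Pelov et al. [2007] and Vanbesien et al. [2022] discuss the trade-off between precision and cost for particular approximators. Those hardness proofs use the definition of one semantics, whereas Proposition 2 uses only the postulates.

Lemma 1 connects groundedness with local monotonicity filters [Saks and Seshadhri, 2010]. Awasthi et al. [2012] proved that such filters on the hypercube need exponentially many lookups. Proposition 5.1 is a bound of the same kind with an explicit base, and we do not claim its exponential growth as new. Black-box bounds do not imply Proposition 2, where the algorithm can read the aggregate.

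The hubs in the proof of Proposition 5.2 resemble the transitive-closure spanners that Bhattacharyya et al. [2012] use for lower bounds. We require a common hub for a whole chain rather than for a pair.

Splitting a witness into separately samplable views, as in Lemma 2, is the "MPC-in-the-head" idea of Ishai et al. [2007]. The point–line encoding is the standard cryptographic correlation for oblivious linear evaluation.

## 7 Conclusion

The defects of GZ and $\mathcal U$ and the cost of LPST and MR are three sides of one trade-off. Unless NP = RP, every tractable semantics for sum programs gives up a-groundedness, answer sets for some monotone programs, or persistence under true facts.

Two gaps remain. Our hard atoms have a large constant width, and we do not know whether width 2 suffices. We also have not determined the exact base in Proposition 5.

## References

- M. Alviano and W. Faber. Chain answer sets for logic programs with generalized atoms. *JELIA*, 2019.
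- M. Alviano, W. Faber and M. Gebser. Aggregate semantics for propositional answer set programs. *TPLP* 23, 2023.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
- P. Awasthi, M. Jha, M. Molinaro and S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. ECCC TR12-075, 2012.
- A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova and D. Woodruff. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. *SIAM J. Discrete Math.* 26, 2012.
- R. Boppana, J. Håstad and S. Zachos. Does co-NP have short interactive proofs? *Inf. Process. Lett.* 25, 1987.
- F. Calimeri et al. ASP-Core-2 input language format. *TPLP* 20, 2020.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
- M. Gelfond and Y. Zhang. Vicious circle principle and logic programs with aggregates. *TPLP* 14, 2014.
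- J. Heyninck. Operator-based semantics for choice programs: is choosing losing? (full version). arXiv:2407.21556, 2024.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Zero-knowledge from secure multiparty computation. *STOC*, 2007.
- K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Inf. Process. Lett.* 14, 1982.
- L. Liu, E. Pontelli, T. C. Son and M. Truszczyński. Logic programs with abstract constraint atoms: the role of computations. *Artif. Intell.* 174, 2010.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- V. Marek and J. Remmel. Set constraints in logic programming. *LPNMR*, 2004.
- N. Pelov, M. Denecker and M. Bruynooghe. Well-founded and stable semantics of logic programs with aggregates. *TPLP* 7, 2007.
- M. Saks and C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.* 39, 2010.
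- T. C. Son and E. Pontelli. A constructive semantic characterization of aggregates in answer set programming. *TPLP* 7, 2007.
- L. Vanbesien, M. Bruynooghe and M. Denecker. Analyzing semantics of aggregate answer set programming using approximation fixpoint theory. *TPLP* 22, 2022.

## Appendix A: Proofs for Section 3

**Proof of Proposition 1.** If $T_{\mathcal P}(y)=y$, then $T^\rhd_{\mathcal P}(\cdot,y)$ is a monotone map on $[\emptyset,y]$ that fixes $y$. So $y$ is an answer set iff $T_{\mathcal P}(y)=y$ and $y$ is the least fixpoint of this map.

*Ad 1.* The least fixpoint is reached within $|y|$ iterations, which gives the checking algorithm. Adding facts from $y$ increases the map pointwise and leaves $y$ fixed. Its least fixpoint therefore remains $y$.

*Ad 2.* Let $\kappa(p)$ be the first iteration at which $p$ appears. The rule that derives $p$ at this iteration is as required.

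*Ad 3.* Let $y$ be the least model. Then $T_{\mathcal P}(y)=y$, and $T^\rhd_{\mathcal P}(x,y)\supseteq T_{\mathcal P}(x)$ for $x\subseteq y$. The iteration of $T_{\mathcal P}$ from $\emptyset$ reaches $y$, so that of $T^\rhd_{\mathcal P}(\cdot,y)$ does too. ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 1.** For $z\subseteq z'\subseteq D$, the program $\mathcal P(C,z')$ arises from $\mathcal P(C,z)$ by adding facts from $D$. The first claim follows from Persistence.

Let $C$ be monotone. Then $\mathcal P(C,z)$ is monotone. Its least model $M$ is $D\cup\{h\}$ if $z$ satisfies $C$, and $z$ otherwise.

Let $y$ be an a-grounded model. We show $y\subseteq M$ by induction on $\kappa$. Suppose that all atoms of level below $\kappa(p)$ lie in $M$. By monotonicity, $M$ satisfies the body of the rule that grounds $p$, so $p\in M$. Hence $y=M$. Groundedness and Existence now give $\mathcal S(\mathcal P(C,z))=\{M\}$. ∎

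**Proof of Lemma 2.**

*Cells.* Fix an integer $r$ with $(1-\delta/2)^{r/2}\le1/8$. Draw $m$ *cells*, numbered $1,\dots,m$. Each is a list of $r$ independent, uniformly random clauses of $\varphi$.

Call the draw *good* if every family of at least $m/2$ cells misses fewer than $\delta m/2$ clauses. By a union bound over families of cells and sets of missed clauses, the draw fails to be good with probability at most
$$2^m\cdot2^m\cdot(1-\delta/2)^{rm/2}\le2^{-m}.$$

Add a dummy variable that occurs in no clause. For a cell $e$, let $V_e$ consist of the dummy and the variables in the clauses of $e$. Let $\mathbb F$ be the field with $2^{3r+1}$ elements, and fix an injection $\{0,1\}^{V_e}\to\mathbb F$ for each $e$. For an assignment $a$ to all variables, write $a_e\in\mathbb F$ for the code of its restriction to $V_e$.

*The random sets.* Let $D=\{1,\dots,m\}\times\mathbb F\times\mathbb F$. For $z\subseteq D$, let $z[e]$ be the set of its atoms with first coordinate $e$. For assignments $a,u$ and vectors $b,v\in\mathbb F^m$, define
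$$X(a,b)=\{(e,a_e,b_e)\mid 1\le e\le m\},$$
$$Y(u,v)=\{(e,\,a_e,\,a_eu_e+v_e)\mid 1\le e\le m,\ a\oplus u\text{ satisfies the clauses of }e\}.$$
In the second line $a$ ranges over all assignments, and $\oplus$ is bitwise exclusive or. The samplers choose $(a,b)$ and $(u,v)$ uniformly.

*Ad 1.* Let $w$ satisfy $\varphi$. Send $(a,b)$ to $(u,v)$, where $u=a\oplus w$ and $v_e=b_e-a_eu_e$. This map is a bijection, and $X(a,b)\subseteq Y(u,v)$. It gives the coupling.

*The atom.* For $z\subseteq D$ define three counts. Pairs $(e,f)$ of cells are ordered, and $e=f$ is allowed.

- $\alpha(z)$ counts the pairs for which no $X=X(a,b)$ has $X[e]\cup X[f]\subseteq z$.
- $\beta(z)$ counts the pairs for which no $Y=Y(u,v)$ has $z[e]\cup z[f]\subseteq Y$.
- $\gamma(z)$ counts the cells with $|z[e]|\ge2$.

As $z$ grows, $\alpha$ cannot increase and $\beta$ cannot decrease. Let $z$ satisfy $C$ iff
$$\lfloor m/2\rfloor-\gamma(z)+m\,\beta(z)-(m^3+m)\,\alpha(z)\ \ge\ 0. \tag{1}$$
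Since $\beta\le m^2$ and $\gamma\le m$, this is equivalent to
$$\alpha(z)=0\quad\text{and}\quad\big(\beta(z)>0\ \text{ or }\ \gamma(z)\le m/2\big). \tag{2}$$

We check that $C$ is a sum atom. Each count is a sum of at most $m^2$ indicator functions. Each indicator depends on a set $W$ of at most $2|\mathbb F|^2$ atoms, and its table is found by a search of constant size.

By Möbius inversion in $W\setminus z$, each indicator is an integer combination of the indicators of "$z\cap W'=\emptyset$" for $W'\subseteq W$. It is therefore a constant plus an integer combination of the indicators of "$z\cap W'\ne\emptyset$" for non-empty $W'\subseteq W$. Substituting in (1) gives, in polynomial time, a sum atom with comparison $\ge$ and width at most $2|\mathbb F|^2$.

*Ad 2.* Every $X$ has $\alpha(X)=\gamma(X)=0$, so it satisfies $C$.

Every $Y$ has $\beta(Y)=0$. If some $Y[e]$ is empty, then $\alpha(Y)>0$. Otherwise, flipping the dummy shows that each $Y[e]$ has at least two atoms, so $\gamma(Y)=m$. In both cases $Y$ violates (2).

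It remains to show that $C$ is monotone when $\varphi$ is $\delta$-far and the draw is good. Suppose that $z\subseteq z'$, where $z$ satisfies (2) and $z'$ does not. Then $\alpha(z)=\alpha(z')=0$, so $\beta(z')=0$ and $\gamma(z')>m/2$. It follows that $\beta(z)=0$, and so $\gamma(z)\le m/2$.

Since $\alpha(z)=0$, no $z[e]$ is empty. Therefore each of the families
$$L=\{e\mid |z[e]|=1\},\qquad R=\{f\mid|z'[f]|\ge2\}$$
contains at least $m/2$ cells.

For $e\in L$, the single atom of $z[e]$ lies in some $X$, and so it codes an assignment to $V_e$. Any two of these assignments agree on shared variables, because $\alpha(z)=0$ puts the two atoms in a common $X$. Let $a^*$ be a total assignment extending all of them.

For $f\in R$, take distinct atoms $(f,s,t),(f,s',t')\in z'$. If $z'[f]\subseteq Y(u,v)$, then $s\ne s'$ and $u_f=(t-t')/(s-s')$. So $z'[f]$ determines the restriction of $u$ to $V_f$. Since $\beta(z')=0$, these restrictions exist and agree pairwise. Let $u^*$ be a total assignment extending all of them.

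The draw is good, so more than $(1-\delta)m$ clauses occur both in a cell $e\in L$ and in a cell $f\in R$. Consider such a clause.

- Since $\alpha(z)=0$, some $X=X(a,b)$ has $X[e]\cup X[f]\subseteq z$. Then $a$ agrees with $a^*$ on $V_e$.
- Since $\beta(z')=0$, some $Y(u,v)$ contains $z'[f]$. Then $u$ agrees with $u^*$ on $V_f$.

Now $X[f]\subseteq z'[f]\subseteq Y(u,v)$, so $a\oplus u$ satisfies the clauses of $f$. The variables of our clause lie in $V_e\cap V_f$, so $a^*\oplus u^*$ satisfies it too. Thus $a^*\oplus u^*$ satisfies more than $(1-\delta)m$ clauses, a contradiction. ∎

**Proof of Proposition 2.** Given $\varphi$ with $m\ge2$ clauses, apply Lemma 2 and sample $X$ and $Y$ independently. Answer "far" iff $\mathcal S$ accepts $X$ and does not accept $Y$. This takes two checks.

If $\varphi$ is $\delta$-far, Lemmas 1 and 2 show that the answer is correct with probability at least $1-2^{-m}\ge3/4$.

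If $\varphi$ is satisfiable, fix the output of Lemma 2. Let $\xi$ and $\eta$ be the probabilities that $X$ and $Y$ are accepted. The coupling and Lemma 1 give $\xi\le\eta$. So the answer is wrong with probability $\xi(1-\eta)\le\xi(1-\xi)\le1/4$.

*Ad 1.* Take $\delta$ from the theorem of Arora et al. A BPP checker, with its error reduced to $1/100$, then gives NP ⊆ BPP. Hence NP = RP.

*Ad 2.* Use the same $\delta$, and let Arthur make all random choices publicly. Merlin certifies that $X$ is accepted and that $Y$ is not. He succeeds with probability at least $3/4$ on far formulas, and at most $1/4$ on satisfiable ones. Hence coNP ⊆ AM.

*Ad 3.* Take $\delta$ and $c_0$ from the hypothesis. Our programs have polynomial size and $d\le|\mathbb F|^2m$. Any positive $c<c_0/|\mathbb F|^2$ works. ∎

## Appendix C: Proofs for Section 5

**Proof of Proposition 3.** Treat the atoms of a body separately. Apply the MR test to each atom with comparison $\ne$, and the LPST test to every other atom. This is a selection relation, and it meets the conditions of Propositions 1.2 and 1.3.

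To evaluate it, first merge the weights that belong to the same atom. The LPST tests depend only on the least and greatest sums over $[x,y]$, which are found from the signs of the weights. Some subset of $x$ has a sum other than $k$ iff $k\ne0$ or $x$ contains an atom of non-zero weight. ∎

**Proof of Proposition 4.**

*Ad 1.* Let $(x,y)\rhd_kB$ hold if the LPST test succeeds and $|(y\setminus x)\cap\mathsf{dom}(C)|\le k$ for each $C$ in $B$. This selection relation is decidable in time $2^k\,\mathrm{poly}(|\mathcal P|)$, and $\rhd_0$ is GZ. Use $k=\lceil c\log|\mathcal P|\rceil$.

Proposition 1 gives Groundedness and $g$-Existence. Adding facts can only increase $k$, and hence only enlarge the relation. So the proof of Persistence still applies.

*Ad 2.* Suppose that checking takes time $O(|\mathcal P|^t)$ with $t\ge1$, and choose $0<\varepsilon<c_0/t$. In the proof of Proposition 2, pad $C$ with entries of weight zero to size $2^{\varepsilon m}\,\mathrm{poly}(m)$.

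For large $m$ the resulting programs have $d\le|\mathbb F|^2m\le g(|\mathcal P|)$. The proof of Lemma 1 uses Existence only for these programs, so the reduction remains correct. It runs in time $2^{\varepsilon tm}\,\mathrm{poly}(m)$, which contradicts the hypothesis. ∎

**Proof of Proposition 5.**

*Ad 1.* Let $|D|=d=6j$. Choose $x\subset y\subset D$ uniformly with $|x|=2j$ and $|y|=4j$. Define three choice atoms with domain $D$:

- $z$ satisfies $C_x$ iff $|z|>3j$ or $x\subseteq z$;
- $z$ satisfies $C^y$ iff $|z|>3j$ and $z\not\subseteq y$;
- $C_x^y$ agrees with $C_x$ when $|z|\le3j$, and with $C^y$ otherwise.

The first two are monotone. By Lemma 1, $x$ is accepted for $C_x$, and $y$ is not accepted for $C^y$.

Let $\rho=\binom{2j}{j}/\binom{4j}{j}$. This is the probability that a random half of a $4j$-element set contains a given $j$-element subset. Consider a checker that makes at most $q$ calls. At the cost of a constant factor, assume that its error is at most $1/10$.

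Fix $x$ and the coins, and run the checker on $\mathcal P(C_x,x)$. Its calls do not depend on $y$. A call $z$ distinguishes $C_x$ from $C_x^y$ only if $|z|>3j$ and $z\subseteq y$. This requires at least $j$ given atoms to lie in $y\setminus x$, which is a random half of $D\setminus x$. So the runs for $C_x$ and $C_x^y$ differ with probability at most $q\rho$. Allowing for an error in each run, $x$ is accepted for $C_x^y$ with probability at least $0.8-q\rho$.

Next fix $y$ and the coins, and run the checker on $\mathcal P(C^y,y)$. A call $z$ distinguishes $C^y$ from $C^y_x$ only if $|z|\le3j$ and $x\subseteq z$. Then $y\setminus z$ has at least $j$ atoms and lies in $y\setminus x$, which is a random half of $y$. So $y$ is accepted for $C_x^y$ with probability at most $0.2+q\rho$.

By Lemma 1, $0.8-q\rho\le0.2+q\rho$. Stirling's formula gives
$$q\ge0.3/\rho=\Omega\big((64/27)^j\big)=\Omega\big((4/3)^{d/2}\big).$$

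*Ad 2.* We first prove the following claim.

(†) *For an $n$-element set $E$, one can assign to each $z\subseteq E$ a family $H(z)$ of at most $16(n+1)^4(5/4)^n$ subsets of $E$, called hubs, so that every chain $z_0\subseteq\dots\subseteq z_\ell$ has a common hub in $[z_0,z_\ell]$.*

Put $\lambda=8(n+1)^4$. Give each $s\subseteq E$ an independent uniform rank in $[0,1]$. Let $s\in H(z)$ iff its rank is at most $\lambda\,4^{-|s\triangle z|}$.

The expected size of $H(z)$ is at most $\mu=\lambda(5/4)^n$. By the Chernoff bound, some $H(z)$ has more than $2\mu$ members with probability at most $2^ne^{-\mu/3}<1/2$.

Every chain can be refined, so it suffices to treat chains that add one element per step. There are at most $(n+2)^n$ of these. Fix one, adding $e_1,\dots,e_\ell$ in this order, and let $k=\lfloor\ell/2\rfloor$.

Consider the $k$-element sets $I\subseteq\{1,\dots,2k\}$ that contain at least half of every initial segment. Their number is the Catalan number $\binom{2k}{k}/(k+1)\ge4^k/(n+1)^2$. Each gives a set $s=z_0\cup\{e_i\mid i\in I\}$ in $[z_0,z_\ell]$.

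The distance $|s\triangle z_i|$ starts at $k$. It falls by one at steps in $I$ and rises by one at the other steps, so it never exceeds $k+1$. Thus $s$ is a common hub if its rank is at most $\lambda4^{-k-1}$. The probability that no such $s$ qualifies is at most
$$\exp\big(-\lambda/(4(n+1)^2)\big)=e^{-2(n+1)^2}.$$
Summed over all chains, this is less than $1/2$. This proves (†).

Fix such families for every finite set of atoms. Given $C$ and $x\subseteq y$, put $E=y\cap\mathsf{dom}(C)$. Let $(x,y)\rhd C$ hold iff

- $y$ satisfies $C$, and
- there is a chain $z_0\subseteq\dots\subseteq z_\ell=x\cap E$ such that every common hub containing $z_0$ satisfies $C$.

A body is selected if all its atoms are. We verify the required properties.

- *Monotonicity in $x$.* Appending $x'\cap E$ to a chain can only remove common hubs.
- *Containment of LPST.* If every set in $[x,y]$ satisfies $C$, use the one-element chain $x\cap E$. Together with the first defining condition, this also gives condition 1 of Definition 1.
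- *A witness below $x$.* If $(x,y)\rhd C$, then (†) provides a common hub in $[z_0,x\cap E]$. It is a subset of $x$ that satisfies $C$.

So $\rhd$ is a selection relation, and Proposition 1 gives all three postulates. Its map $T^\rhd_{\mathcal P}(\cdot,y)$ dominates that of LPST, so it accepts every LPST answer set.

Deciding $(x,y)\rhd C$ requires oracle calls only at $E$ and at the members of $H(x\cap E)$. A check makes polynomially many such decisions, which gives the stated bound. ∎
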